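\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\stril}{\mathsf{stril}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\disc}{disc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Superpolynomially long paths of Schur decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuation methods obtain the Schur decomposition of a parameter-dependent matrix by refining, step after step, the decomposition at a nearby parameter value. This work asks how far the Schur vectors can be forced to travel when an $n\times n$ matrix moves along a line segment on which its eigenvalues stay distinct. Each eigenvector then traces a curve of length polynomial in $n$, regardless of conditioning. We show that this fails for Schur vectors. For every large $n$ there is such a segment, starting at the diagonal matrix of $n$th roots of unity, on which \emph{every} continuous Schur factor, for each of the $n!$ eigenvalue orders, has length $n^{\Omega(\log n)}$. Hence a method that follows a continuous Schur factor with polynomial predictors needs superpolynomially many steps or superpolynomial degree. Such examples must be extremely ill conditioned. For segments in the unit ball with eigenvalue gap at least $\gamma\le 1/2$, length $O(n^{10}\log^2(1/\gamma))$ is attainable for every order. If a residual $\varepsilon$ is tolerated, length $O(n^{10}\log^2(n/\varepsilon))$ is attainable without any gap.
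\end{abstract}

\section{Introduction}

A \emph{Schur decomposition} of a matrix-valued function $A:[0,1]\to\C^{n\times n}$ consists of unitary matrices $Q(t)$ and upper triangular matrices $T(t)$ with
\[
 T(t)=Q(t)^HA(t)Q(t).
\]
If $A$ is smooth and has $n$ distinct eigenvalues for every $t$, then the Schur factor $Q$ can be chosen smooth, with any prescribed order of the eigenvalues in $T(0)$~\cite{DE99}. Such decompositions, and the invariant subspaces spanned by the leading columns of $Q(t)$, are usually computed by continuation: the result at one parameter value is extrapolated to the next and then corrected.

Bujanovi\'c, Kressner, and Schr\"oder~\cite{BKS22} developed a corrector for the entire decomposition, proved its local quadratic convergence, and named continuation as an application. Their analysis concerns a single step, and its constants depend on the order of the eigenvalues. The present work is about the number of steps. Suppose that $A(t)$ moves along a straight line. How large must the length
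\[
 \len(Q):=\sup_{t_0<\dots<t_s}\ \sum_{j=1}^s\|Q(t_j)-Q(t_{j-1})\|_2
\]
be, and can a good order of the eigenvalues keep it small?

There are reasons to expect a bound that is polynomial in $n$. Ill conditioning can make an eigenvector move arbitrarily fast, but not arbitrarily far, because it stays on an algebraic curve of low degree. Schur vectors arise from eigenvectors by orthogonalization, and they are commonly regarded as the better behaved of the two. A polynomial bound does hold for normal matrices, and for most orders when $A(t)$ and its eigenvalues are real; see Theorems~\ref{thm:small} and~\ref{thm:realeig}.

The main result of this paper, Theorem~\ref{thm:main}, shows that the expectation is wrong in general. Let $\Omega$ be the diagonal matrix of $n$th roots of unity. For every large $n$ there is a matrix $A$ such that $(1-t)\Omega+tA$ has distinct eigenvalues for all $t\in[0,1]$ and
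\begin{equation}\label{eq:intro}
 \len(Q)\ge \tfrac12\, n^{c\log n}\qquad\text{for every continuous Schur factor $Q$,}
\end{equation}
where $c>0$ is an absolute constant. Neither the choice of the eigenvalue order nor predictors of high degree can therefore make path following efficient in terms of $n$ alone (Corollary~\ref{cor:steps}). The same holds for real Schur decompositions on suitable real segments. In the other direction, Theorem~\ref{thm:gap} bounds the length on a segment of norm at most one by a polynomial in $n$ and the \emph{logarithm} of the inverse eigenvalue gap, where first-order perturbation theory gives a bound that involves at least the inverse gap itself. In the language of optimization, the length is weakly but not strongly polynomial. The bound~\eqref{eq:intro} is asymptotic, with a small constant $c$. It does not apply to methods that reorder the eigenvalues along the way or jump between distant parameter values. In particular, it does not obstruct the fast computation of a single approximate Schur decomposition~\cite{Col26}.

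Continuation of invariant subspaces has been studied extensively; see~\cite{BKT01,BDF08,DF01} and the recent work~\cite{Zha26}. For individual eigenpairs, Armentano~\cite{Arm14} bounds the number of Newton steps by a condition length, and Armentano et al.~\cite{ABBCS18} obtain polynomial cost on average. We do not know of any earlier superpolynomial lower bound for the length of Schur vectors or invariant subspaces. The closest analogue is found in linear programming. Dedieu, Malajovich, and Shub~\cite{DMS05} bounded the average total curvature of the central path, and Allamigeon, Benchimol, Gaubert, and Joswig~\cite{ABGJ18} showed that it can be exponential in the worst case. From the latter work we take the idea of letting coefficients grow until a smooth path is governed by a piecewise linear problem. In our case, this is the parametric shortest path problem, for which Carstensen~\cite{Car83} found instances with $n^{\Omega(\log n)}$ breakpoints; see also~\cite{GR19,MS01}, and~\cite{HY21} for the connection with Newton polytopes. What is new here is the realization of such instances by invariant subspaces of a linear matrix family, in a way that no eigenvalue order avoids.

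\section{Lower bound}

We call a continuous path of $n\times n$ matrices on a compact interval \emph{regular} if each of its matrices has $n$ distinct eigenvalues. These can then be labeled as continuous functions $\lambda_1(t),\dots,\lambda_n(t)$. For $S\subseteq\{1,\dots,n\}$, let $P_S(t)$ be the \emph{orthogonal} projector onto the invariant subspace belonging to $\lambda_i(t)$, $i\in S$. We say that $S$ \emph{makes $N$ turns} if there are $t_0<\dots<t_N$ with
\[
 \|P_S(t_j)-P_S(t_{j-1})\|_2>1/2,\qquad j=1,\dots,N.
\]
A regular path \emph{forces $N$ turns} if, for every permutation $\sigma$, one of the initial sets $\{\sigma(1),\dots,\sigma(k)\}$ makes $N$ turns.

In a continuous Schur decomposition, the order $\sigma$ of the eigenvalues is constant, and the first $k$ columns $Q_k$ of $Q$ span the subspace belonging to the initial set $S$ of size $k$. Thus,
\begin{equation}\label{eq:PQ}
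 \|P_S(t)-P_S(t')\|_2=\big\|(I-P_S(t'))(Q_k(t)-Q_k(t'))\big\|_2\le\|Q(t)-Q(t')\|_2 .
\end{equation}
If the path forces $N$ turns, every continuous Schur factor therefore has length at least $N/2$. The following facts will be used repeatedly.
\begin{itemize}
\item[(F1)] Forcing $N$ turns is preserved by a constant unitary similarity, by multiplication with a continuous nonvanishing scalar function, by monotone reparametrization, and by extension to a longer regular path.
\item[(F2)] Regularity and forcing $N$ turns are preserved by sufficiently small uniform perturbations. Indeed, simple eigenvalues and their eigenspaces depend continuously on the matrix, and only finitely many strict inequalities are involved.
\item[(F3)] If $X$ has distinct eigenvalues, then the segment from $X$ to $Y$ is regular for almost every $Y\in\C^{n\times n}$. Indeed, the discriminant of the characteristic polynomial has finitely many zeros on each complex line through $X$, so the exceptional $Y$ on this line lie on finitely many rays.
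\end{itemize}

To see where many turns can come from, consider the $p\times p$ matrix
\begin{equation}\label{eq:companion}
 C_p(t)=\begin{bmatrix}0&I_{p-1}\\ t&0\end{bmatrix},\qquad
 \text{with eigenpairs }\big(s,\,[1,s,\dots,s^{p-1}]^T\big),\quad s^p=t.
\end{equation}
An eigenvector of a direct sum of such matrices contains only a few different powers of $t$. A subspace, however, is described by minors, in which entries of different eigenvectors are multiplied. The exponents then become sums $a_1/p_1+\dots+a_r/p_r$, and for distinct primes $p_i$ these take exponentially many values in $r$. We will apply a similarity transformation under which superpolynomially many of these powers dominate one after another.

Throughout this section, $m\ge2$ is an integer and
\[
 B:=2^m,\qquad N:=B^m-1=2^{m^2}-1 .
\]
The goal is a segment of matrices of size $2^{O(m)}$ that forces $N$ turns.

\subsection{A parametric longest path problem}

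A \emph{walk} is a sequence of integers $x_0,x_1,\ldots$ in $[0,B^2]$ with increments $y_\nu=x_\nu-x_{\nu-1}\in\{0,\dots,B-1\}$. The following lemma is a variant of the construction in~\cite{Car83,GR19,MS01}. We include a proof because we need to control the parity of the end point.

\begin{lemma}\label{lem:walk}
There are integers $0\le\alpha_\nu\le2^{O(m^3)}$ and integer-valued functions $c_\nu$ such that, for each $j\in\{0,\dots,N\}$, the function
\begin{equation}\label{eq:Phi}
 \Phi(x)=\sum_{\nu=1}^{B-1}\big(c_\nu(x_{\nu-1},x_\nu)+j\,\alpha_\nu y_\nu\big)
\end{equation}
has a unique maximizer among the walks with $B-1$ steps and $x_0=0$. This maximizer satisfies $x_{B-1}\equiv j \pmod 2$.
\end{lemma}

\begin{proof}
Write $j=\sum_{i=1}^md_iB^{m-i}$ with digits $0\le d_i<B$, and set $r_i=\sum_{l>i}d_lB^{m-l}$, so that $r_0=j$. An \emph{$i$-walk} is a walk with $2^i-1$ steps and arbitrary starting point. For $i\ge1$, it consists of an $(i-1)$-walk $x'$, a middle step $\nu=2^{i-1}$ with increment $y$, and another $(i-1)$-walk $x''$. We call it \emph{correct} if $x'$ and $x''$ are correct and $y=d_i$; all $0$-walks are correct. The increments of a correct walk are determined by $j$. Below, ``const'' denotes quantities that may depend on $i$ and $j$ but not on the walk.

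Define $R_0(x)=2jx_0$ and $R_i(x)=R_{i-1}(x')-B^{m-i}(x_\nu^2-x_{\nu-1}^2)$. On correct $i$-walks we have $x_\nu^2-x_{\nu-1}^2=2d_ix_0+\text{const}$ and hence, by induction,
\begin{equation}\label{eq:readout}
 R_i(x)=2r_ix_0+\text{const}.
\end{equation}
With $K=11B^{m+4}$, define $\Phi_0=0$ and
\begin{align*}
 g_i(x)&=R_{i-1}(x'')-R_{i-1}(x')+y-B^{m-i}y(y+1),\\
 \Phi_i(x)&=K\big(\Phi_{i-1}(x')+\Phi_{i-1}(x'')\big)+g_i(x).
\end{align*}
For all walks, $|R_i|\le2B^{m+4}$ and thus $|g_i|\le5B^{m+4}$.

We claim that $\Phi_i$ has the same value on all correct $i$-walks and is smaller by at least $1$ on all others. Assume this for $i-1$. If $x'$ and $x''$ are correct, then $x''_0-x'_0=y+\text{const}$, and~\eqref{eq:readout} gives
\[
 \Phi_i(x)=(2r_{i-1}+1)y-B^{m-i}y(y+1)+\text{const}.
\]
Passing from $y-1$ to $y$ changes this expression by the integer $2r_{i-1}+1-2B^{m-i}y$, which is positive for $y\le d_i$ and negative for $y>d_i$. If $x'$ or $x''$ is not correct then, compared with a correct walk, the first term of $\Phi_i$ loses at least $K$ and $g_i$ gains at most $10B^{m+4}$. This proves the claim.

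The parameter $j$ enters $g_i$ only through $2j(x''_0-x'_0)$, which is $2j$ times a sum of increments. Every other term depends on two consecutive positions. Hence $\Phi:=\Phi_m$ has the form~\eqref{eq:Phi} with $0\le\alpha_\nu\le2(1+K+\dots+K^{m-1})=2^{O(m^3)}$. The correct walk from $0$ ends at $\sum_i2^{m-i}d_i\equiv d_m\equiv j\pmod 2$.
\end{proof}

\subsection{Assignment problems with prime denominators}

The coefficients $\alpha_\nu$ are far too large to appear as exponents in~\eqref{eq:companion}. We break them into small pieces as follows. Let $p_1=2,\dots,p_r$ be the first $r$ primes, let $\hat p$ be their product, and let $0\le\alpha<\hat p$ be an integer. By the Chinese remainder theorem, there are integers $0\le a_i<p_i$ for which $r+\alpha/\hat p-\sum_i a_i/p_i$ is an integer, necessarily positive. Adding twice this integer to $a_1$ gives
\begin{equation}\label{eq:crt}
 r+\frac{\alpha}{\hat p}=\sum_{i=1}^r\frac{a_i}{p_i},\qquad a_i\ge0,\qquad \sum_{i=1}^ra_i\le(r+1)p_r=r^{O(1)}.
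\end{equation}

\begin{lemma}\label{lem:assign}
There are sets $U,V$ with $3\le|V|=|U|+1\le2^{O(m)}$, an element $o\in V$, numbers $0=\xi_0<\dots<\xi_N$, and weights
\[
 w_{uv}(\xi)=c_{uv}+\xi\,e_{uv}/p_u,\qquad u\in U,\ v\in V,
\]
with $c_{uv}\in\R$, $e_{uv}\in\{0,1\}$, and primes $p_u\le m^{O(1)}$, such that the following holds. For each $j$, the sum $\sum_uw_{u,f(u)}(\xi_j)$ has a unique maximizer $f_j$ among the injective maps $f:U\to V$, and $o\in f_j(U)$ if and only if $j$ is odd.
\end{lemma}

\begin{proof}
The walks in Lemma~\ref{lem:walk} are the paths from the source $(0,0)$ to a sink in an acyclic multigraph with at most $B^4$ arcs. Its vertices are the pairs $(\nu,x_\nu)$ with $\nu<B-1$ and two sinks. The last step leads to the sink $o$ if $x_{B-1}$ is odd and to the other sink otherwise.

Choose $r=O(m^3)$ such that $\hat p>B\max_\nu\alpha_\nu$, and set $\xi_j=j\hat p$. For each arc, apply~\eqref{eq:crt} to $\alpha=\alpha_\nu y_\nu$. Replace the arc by a chain that begins with an arc of weight $c_\nu(x_{\nu-1},x_\nu)$ and continues with $a_i$ arcs of weight $\xi/p_i$ for each $i$. At $\xi=\xi_j$, a path from the source to a sink has weight $\Phi(x)+(B-1)r\xi_j$. The longest path is therefore unique, and it ends in $o$ exactly for odd $j$. The new graph has $2^{O(m)}$ vertices and no parallel arcs. At most one prime occurs on the arcs leaving a vertex $u$. We call it $p_u$, and set $p_u=2$ if there is none.

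It remains to apply the usual reduction of paths to assignments. Let $U$ contain all vertices except the sinks, and $V$ all vertices except the source. Let $\kappa$ exceed twice the sum of the absolute arc weights at every $\xi_j$. For an arc $(u,v)$, let $w_{uv}$ be its weight, reduced by $\kappa$ if $v$ is a sink. Set $w_{uu}=0$, and $w_{uv}=-2\kappa$ for all remaining pairs.

Consider an injective $f$ that uses none of the remaining pairs. If $f(u)\ne u$, then injectivity shows that the iterates of $u$ follow arcs until they reach a sink. This applies in particular to the source. If $f(U)$ contains only one sink, it follows that $f$ describes one path from the source to a sink and fixes all other vertices. Every path arises in this way, and the weight of $f$ is that of the path minus $\kappa$, which exceeds $-3\kappa/2$. Every other injective map has weight below $-3\kappa/2$.
\end{proof}

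Each $u\in U$ will be represented by eigenvalues, and we have no control over how many of them an order selects first. We therefore need a version of Lemma~\ref{lem:assign} that tolerates wrong counts. It follows from a standard proximity argument for network flows.

\begin{lemma}\label{lem:prox}
Let $\mu\ge1$ and $k_u\ge0$ be integers with $\sum_uk_u=\mu|U|$, and set $\delta=\frac12\sum_u|k_u-\mu|$. Let $F$ maximize $\sum_{u,v}F_{uv}w_{uv}(\xi_j)$ among all nonnegative integer matrices with row sums $k_u$ and column sums at most $\mu$. Then
\[
 \Big|\sum_uF_{uo}-\mu\,(j\bmod2)\Big|\le\delta .
\]
\end{lemma}

\begin{proof}
Regard $F$ as a flow from $U$ through $V$ to an additional node $*$, with capacity $\mu$ on the arcs $(v,*)$. Regard $f_j$ as a flow with values in $\{0,1\}$ in the same way. By flow decomposition~\cite[Sec.~3.5]{AMO93}, $F-\mu f_j$ is a sum of unit flows along $\delta$ simple paths between nodes of $U$ and along some simple cycles. Each of these agrees in sign with $F-\mu f_j$ on every arc that it uses.

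Suppose that a cycle $Z$ occurs. It traverses an arc backwards only if $f_j$ uses that arc, and it traverses $(v,*)$ forwards only if $v\notin f_j(U)$. Hence $f_j+Z$ describes an injective map different from $f_j$, and so $Z$ has negative weight. But $F-Z$ lies between $F$ and $\mu f_j$ on each arc and has the same row sums as $F$. It is thus admissible and better than $F$, a contradiction.

Only the $\delta$ paths remain, and each of them changes the flow on $(o,*)$ by at most one.
\end{proof}

\subsection{From assignments to invariant subspaces}

If $Y$ has $k$ linearly independent columns and $Y_I$ denotes its submatrix with rows in $I$, then the orthogonal projector $P$ onto the range of $Y$ satisfies
\begin{equation}\label{eq:cb}
 \sum_{i\in J}P_{ii}=\frac{\sum_{|I|=k}|I\cap J|\,|\det Y_I|^2}{\sum_{|I|=k}|\det Y_I|^2}
\end{equation}
for every set $J$ of rows. This follows from the Cauchy--Binet formula, because deleting row $i$ multiplies $\det(Y^HY)$ by $1-P_{ii}$.

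\begin{lemma}\label{lem:half}
There are $k\le n_0\le2^{O(m)}$ and a regular segment in $\C^{n_0\times n_0}$ on which at least half of all sets $S$ with $|S|=k$ make $N$ turns.
\end{lemma}

\begin{proof}
With the data of Lemma~\ref{lem:assign}, set
\[
 \mu=400|U|^2,\qquad k=\mu|U|,\qquad p_{\max}=\max_up_u,\qquad n_*=2k^2p_{\max}.
\]
For each $u\in U$, take $\lfloor n_*/p_u\rfloor$ blocks of \emph{type} $u$. Number all blocks by $g=1,2,\ldots$, let $u(g)$ denote the type, and define
\[
 C(t)=\bigoplus_g e^{\iu g}\,C_{p_{u(g)}}(t),\qquad t>0 .
\]
The size $n_0$ of this matrix lies between $n_*$ and $|U|n_*$. Since $\pi$ is irrational, its eigenvalues have pairwise distinct arguments.

Call a set $S$ of $k$ eigenvalues \emph{balanced} if it contains at most one eigenvalue from each block and the numbers $k_u$ of its eigenvalues of type $u$ satisfy $\delta=\frac12\sum_u|k_u-\mu|\le\mu/5$. To count balanced sets, draw $k$ eigenvalues independently and uniformly. The probability that two draws fall into the same block is at most $k^2p_{\max}/(2n_0)\le1/4$. Each type has between $n_*-p_{\max}$ and $n_*$ eigenvalues, so the binomial variable $k_u$ has mean within $1$ of $\mu$. Therefore $\mathbb E|k_u-\mu|\le\sqrt{\mu+2}\le2\sqrt\mu$ and $\mathbb E\delta\le|U|\sqrt\mu=\mu/20$. By Markov's inequality, $\delta>\mu/5$ has probability at most $1/4$. Conditioned on the draws being distinct, they form a uniformly distributed $k$-set. Hence at least half of all $k$-sets are balanced.

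Next, we define $W\in\C^{n_0\times n_0}$ in terms of a parameter $\beta>1$. Assign $\mu$ rows to each $v\in V$; this is possible because $n_0\ge\mu|V|$. All other rows are zero. Index the columns by $(g,a)$ with $0\le a<p_{u(g)}$. For a row $i$ assigned to $v$ and a block $g$ of type $u$, set
\[
 W_{i,(g,a)}=\begin{cases}z_{ig}\,\beta^{c_{uv}}&\text{if }a=e_{uv},\\0&\text{otherwise,}\end{cases}
\]
where the $z_{ig}$ are fixed, algebraically independent complex numbers.

Let $S$ be balanced and $t_j=\beta^{\xi_j}$. Let $X$ contain the eigenvectors~\eqref{eq:companion} of $C(t_j)$ belonging to $S$, indexed by their blocks, and set $Y=WX$. With $u,v$ as above,
\[
 Y_{ig}=z_{ig}\,\zeta_g^{e_{uv}}\,\beta^{w_{uv}(\xi_j)}
\]
for roots of unity $\zeta_g$. For a set $I$ of $k$ assigned rows, $\det Y_I$ is a sum over the bijections between the selected blocks and $I$. Different bijections contribute different monomials in the $z_{ig}$, with nonzero algebraic coefficients, so the terms with the largest exponent $h(I)$ of $\beta$ do not cancel. Thus $|\det Y_I|/\beta^{h(I)}$ has a positive limit as $\beta\to\infty$. In particular, $Y$ has full column rank for large $\beta$.

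Given such a bijection, let $F_{uv}$ count the blocks of type $u$ that are matched to rows assigned to $v$. Then $F$ is admissible in Lemma~\ref{lem:prox}, and the exponent of $\beta$ is $\sum_{u,v} F_{uv}w_{uv}(\xi_j)$. Conversely, every admissible $F$ arises from some $I$ and some bijection. Let $J$ consist of the $\mu$ rows assigned to $o$. By Lemma~\ref{lem:prox}, every $I$ that maximizes $h(I)$ satisfies $|I\cap J|\le\mu/5$ for even $j$ and $|I\cap J|\ge4\mu/5$ for odd $j$. Only these sets contribute to the limit of~\eqref{eq:cb}. For large $\beta$, the mean of the entries $P_{ii}$, $i\in J$, is therefore below $1/4$ for even $j$ and above $3/4$ for odd $j$. Consecutive projectors then differ by more than $1/2$ in some diagonal entry, and hence in norm.

Fix one $\beta$ that works for all balanced $S$ and all $j$. Since the matrices $Y$ have full rank, the strict inequalities persist when $W$ is replaced by a sufficiently close invertible matrix. After this replacement, $WC(t)W^{-1}$ with $t_0\le t\le t_N$ is the required segment.
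\end{proof}

\subsection{All eigenvalue orders}

Some orders may avoid the balanced sets, for example those that list the eigenvalues block by block. To exclude this, we traverse the segment several times and permute the eigenvalues in between.

\begin{lemma}\label{lem:polygon}
There is a regular polygonal path in $\C^{n_0\times n_0}$ with fewer than $8n_0$ edges on which every set $S$ with $|S|=k$ makes $N$ turns. In particular, this path forces $N$ turns.
\end{lemma}

\begin{proof}
By (F3), two regular edges lead from $D_0=\diag(1,\dots,n_0)$ to the beginning of the segment of Lemma~\ref{lem:half}. Follow these edges and the segment, and then return along the same route. On the resulting closed path $\Gamma$ with six edges, every eigenvalue returns to its initial value, which we use as its label. Let $\mathcal G$ be the family of $k$-sets that make $N$ turns on $\Gamma$.

For a fixed $k$-set $S$ and independent random permutations $\sigma_1,\dots,\sigma_{n_0}$, the probability that no $\sigma_l(S)$ belongs to $\mathcal G$ is at most $2^{-n_0}$. As there are fewer than $2^{n_0}$ sets $S$, we can fix the permutations so that every $S$ has some image $\sigma_l(S)\in\mathcal G$.

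Let $\Gamma_l$ arise from $\Gamma$ by the permutation similarity that maps $D_0$ to $D_l=\diag(\sigma_l(1),\dots,\sigma_l(n_0))$. Traverse $\Gamma_1,\dots,\Gamma_{n_0}$, passing from $D_l$ to $D_{l+1}$ along the two edges through $\iu D_0$. These edges consist of diagonal matrices with distinct entries. Label the eigenvalues of the whole path by their positions on the diagonal of $D_1$, which are also their positions in every $D_l$. On $\Gamma_l$, the set $S$ then plays the role that $\sigma_l(S)$ plays on $\Gamma$.
\end{proof}

\subsection{Complete construction}

It remains to straighten the polygon and to prescribe the starting point. Both are achieved by adding eigenvalues of large magnitude.

\begin{lemma}\label{lem:decouple}
Consider continuous paths
\[
 A_\eta(t)=\begin{bmatrix}A_{11}(t)&\eta A_{12}^\eta(t)\\ \eta A_{21}^\eta(t)&\eta^2A_{22}^\eta(t)\end{bmatrix}
\]
on a compact interval, with $A_{ij}^\eta\to A_{ij}$ uniformly as $\eta\to\infty$. Suppose that $A_{22}$ is regular and invertible, and that $R=A_{11}-A_{12}A_{22}^{-1}A_{21}$ is regular and forces $N$ turns. Then $A_\eta$ is regular and forces $N$ turns for all sufficiently large $\eta$.
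\end{lemma}

\begin{proof}
Fix $z>\max_t\|R(t)\|_2$. Using the block inversion formula for the second relation, we have
\[
 \eta^{-2}A_\eta\to\diag(0,A_{22}),\qquad (A_\eta-zI)^{-1}\to\diag\big((R-zI)^{-1},0\big),
\]
uniformly in $t$. The nonzero eigenvalues of both limits are simple. Each eigenpair $(\lambda,x)$ of $A_{22}$ thus yields a simple eigenvalue $\eta^2(\lambda+o(1))$ of $A_\eta$, whose eigenspace tends to the span of $(0,x)$. Each eigenpair $(\lambda,x)$ of $R$ yields a simple eigenvalue $\lambda+o(1)$, whose eigenspace tends to the span of $(x,0)$. This accounts for all eigenvalues, uniformly in $t$, so $A_\eta$ is regular for large $\eta$.

The limiting eigenvectors are linearly independent. For sets $S$ and $S'$ of eigenvalues of $R$ and $A_{22}$, respectively, the corresponding projector for $A_\eta$ therefore tends to $\diag(P_S,P_{S'})$. If $S$ makes $N$ turns, then so does $S\cup S'$ for large $\eta$. Finally, an order of the eigenvalues of $A_\eta$ induces one for $R$, and each initial set $S$ of the latter comes from an initial set $S\cup S'$ of the former.
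\end{proof}

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $\Omega=\diag(\omega,\omega^2,\dots,\omega^n)$ with $\omega=e^{2\pi\iu/n}$. Then there is $A\in\C^{n\times n}$ with $\|A\|_2=1$ for which the segment
\[
 (1-t)\Omega+tA,\qquad 0\le t\le1,
\]
is regular and forces $N\ge n^{c\log n}$ turns. In particular, every continuous Schur factor $Q$ on this segment satisfies $\len(Q)\ge\frac12n^{c\log n}$.
\end{theorem}

\begin{proof}
Let $M_0,\dots,M_q$ be the vertices of the polygon from Lemma~\ref{lem:polygon}. For $a>1$, set $a_l=a^{2l-1}$, $\theta_l(t)=t/(t+a_l)$, and
\[
 R(t)=M_0+\sum_{l=1}^q\theta_l(t)(M_l-M_{l-1})
 =M_q-\sum_{l=1}^q\frac{a_l(M_l-M_{l-1})}{t+a_l},\qquad 1\le t\le a^{2q}.
\]
On $[a^{2l-2},a^{2l}]$, we have $\theta_i\ge1-1/a$ for $i<l$ and $\theta_i\le1/a$ for $i>l$, while $\theta_l$ increases from $1/(1+a)$ to $a/(1+a)$. After a monotone reparametrization, $R$ thus converges uniformly to the polygon as $a\to\infty$. By (F2), we can fix $a$ such that $R$ is regular and forces $N$ turns.

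Choose unitary diagonal matrices $\Lambda_1,\dots,\Lambda_q$ of size $n_0$ whose $qn_0$ diagonal entries are all distinct. Then $R$ is the Schur complement for the blocks $A_{11}=M_q$ and
\[
 A_{12}=\big[a_1(M_1-M_0),\dots,a_q(M_q-M_{q-1})\big],\quad
 A_{21}=\begin{bmatrix}\Lambda_1\\ \vdots\\ \Lambda_q\end{bmatrix},\quad
 A_{22}(t)=\bigoplus_{l=1}^q(t+a_l)\Lambda_l .
\]
The eigenvalues of $A_{22}(t)$ are nonzero and have distinct arguments. Lemma~\ref{lem:decouple} yields a regular segment $G_0+tG_1$, $1\le t\le a^{2q}$, of size $n_1=(q+1)n_0\le8n_0^2$ that forces $N$ turns. The matrix $G_1$ is diagonal. After scaling both matrices, we may assume $\|G_1\|_2\le1/4$.

Now let $n>3n_1$ be arbitrary and set $b=\lfloor n/3\rfloor$. Since $n\ge16$, each side of the triangle with vertices $\omega^i,\omega^{i+b},\omega^{i+2b}$ subtends an arc of at most $5\pi/6$. The triangle thus contains the disc of radius $\cos(5\pi/12)>1/4$ about zero. For $i\le n_1$, there is consequently a unit vector $z_i$, supported on the positions $i,i+b,i+2b$, with $z_i^H\Omega z_i=(G_1)_{ii}$. The supports are disjoint. Completing these vectors to a unitary matrix $Z$, we find that $G_1$ is the leading block of $Z^H\Omega Z$.

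Apply Lemma~\ref{lem:decouple} to
\[
 \diag(G_0,\eta^2D)+tZ^H\Omega Z,\qquad D=\diag(1,\dots,n-n_1),
\]
for which the limiting blocks are $A_{12}=0$, $A_{21}=0$, and $A_{22}=D$. With $A=Z\diag(G_0,\eta^2D)Z^H$ and large $\eta$, the segment $A+t\Omega$, $1\le t\le a^{2q}$, is regular and forces $N$ turns. Divided by $1+t$, it becomes part of the segment from $\Omega$ to $A$. By (F2) and (F3), a small perturbation of $A$ preserves the turns and makes the whole segment regular. Replacing $A$ by $A/\|A\|_2$ changes the segment only by positive scalar factors and a reparametrization.

Finally, $3n_1<2^{Cm}$ for an absolute constant $C$. Given a large $n$, we can therefore take $m=\lfloor(\log_2n)/C\rfloor$ and obtain $N=2^{m^2}-1\ge n^{c\log n}$. The bound on the length follows from~\eqref{eq:PQ}.
\end{proof}

The next result translates turns into steps. The case $d=0$ corresponds to using the previous Schur factor as the initial guess for a corrector such as the one in~\cite{BKS22}.

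\begin{corollary}\label{cor:steps}
Let $Q$ be any continuous Schur factor on the segment of Theorem~\ref{thm:main}. Suppose that $[0,1]$ is divided into $s$ closed intervals, and that on each of them some matrix polynomial $\tilde Q$ of degree at most $d$ satisfies $\|\tilde Q(t)-Q(t)\|_2\le1/8$ throughout. Then
\[
 s\,(1+18n^2d)\ge n^{c\log n}.
\]
\end{corollary}

\begin{proof}
At least $N-s$ of the intervals $[t_{j-1},t_j]$ belonging to the turns lie within a single step. By~\eqref{eq:PQ}, $\tilde Q$ changes by more than $1/4$ across each of them. On one step, the $2n^2$ real and imaginary parts of the entries of $\tilde Q$ are polynomials bounded by $9/8$, so each has total variation at most $9d/4$. Hence $(N-s)/4\le s\cdot2n^2\cdot9d/4$.
\end{proof}

\subsection{Real $A$}

Complex entries are not essential, and passing to the real Schur form does not help.

\begin{corollary}\label{cor:real}
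For all sufficiently large $n$, there is a regular segment in $\R^{2n\times2n}$ on which every continuous Schur factor, for the complex as well as for the real Schur form, has length at least $\frac12n^{c\log n}$.
\end{corollary}

\begin{proof}
Let $X(t)=(1-t)\Omega+tA+2\iu I$ with $A$ from Theorem~\ref{thm:main}. Its eigenvalues lie in the upper half-plane. The real segment
\[
 \begin{bmatrix}\operatorname{Re}X(t)&-\operatorname{Im}X(t)\\ \operatorname{Im}X(t)&\operatorname{Re}X(t)\end{bmatrix}
\]
is mapped to $\diag(X(t),\overline{X(t)})$ by a constant unitary similarity. It is thus regular, and all its projectors are block diagonal in the new basis. A complex Schur form lists the eigenvalues one at a time, and a real Schur form lists them in conjugate pairs. In both cases an order of the eigenvalues of $X$ is induced. Each of its initial sets appears, together with some eigenvalues of $\overline X$, in an invariant subspace spanned by leading Schur vectors. The claim follows from~\eqref{eq:PQ}.
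\end{proof}

\section{Upper bounds}

The construction uses subspaces of large dimension, nonnormality, nonreal eigenvalues, and very small relative gaps. This section examines what happens without them.

Let $A(t)=A_0+tA_1$, $0\le t\le1$, be a regular segment with $n\ge2$. For each order $\sigma$, a QR decomposition of smooth eigenvectors gives a smooth Schur factor. We denote it by $Q_\sigma$ after adjusting the phases of its columns so that $Q_\sigma^HQ_\sigma'$ has zero diagonal. Then $Q_\sigma'=Q_\sigma(L-L^H)$, where the strictly lower triangular matrix $L$ solves the triangular matrix equation from~\cite{BKS22,KPC94},
\[
 \stril(TL-LT)=-\stril(Q_\sigma^HA_1Q_\sigma),
\]
and $\stril$ denotes the strictly lower triangular part. This gives $\len(Q_\sigma)\le\sqrt2\,\|A_1\|_F/\min_t\phi(T(t))$, where $\phi(T)$ is the smallest singular value of the operator on the left. Since this operator has the eigenvalues $t_{ii}-t_{jj}$, $i>j$, the quantity $\phi(T)$ never exceeds the eigenvalue gap.

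To do better, we work with projectors. For the initial set $S_k$ of size $k$, the quantity $\|P_{S_k}'\|_F^2$ is twice the squared Frobenius norm of $L(k+1{:}n,1{:}k)$. These blocks cover the strictly lower triangular part, and so
\begin{equation}\label{eq:sum}
 \len(Q_\sigma)\le\sum_{k=1}^{n-1}\ell(S_k),\qquad \ell(S):=\int_0^1\|P_S'(t)\|_F\,\mathrm dt .
\end{equation}
The orthogonal projector $P=P_S$ is obtained from the spectral projector $\Pi=\Pi_S$ by the Kerzman--Stein formula~\cite{KS78}:
\begin{equation}\label{eq:ks}
 P=\Pi(\Pi+\Pi^H-I)^{-1},\qquad\|(\Pi+\Pi^H-I)^{-1}\|_2\le1 .
\end{equation}
Indeed, $P\Pi=\Pi$, $P\Pi^H=P$, and $(\Pi+\Pi^H-I)^2=I+(\Pi-\Pi^H)(\Pi-\Pi^H)^H$. We will also use that a smooth real function that is bounded in modulus by $b$ and takes each value at most $d$ times has total variation at most $2bd$.

\subsection{Small subspaces and normal $A$}

\begin{theorem}\label{thm:small}
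On a regular segment, $\ell(S)\le8kn^{2k+4}$ for $|S|=k$. In particular, each unit eigenvector with suitably chosen phase traces a curve of length at most $8n^6$. If all $A(t)$ are normal, then $\len(Q_\sigma)\le8n^7$ for every $\sigma$.
\end{theorem}

\begin{proof}
With $\chi(t,\lambda)=\det(\lambda I-A(t))$, we have $\Pi_S=\sum_{i\in S}\adj(\lambda_iI-A(t))/\partial_\lambda\chi(t,\lambda_i)$. Let $f$ be the real or imaginary part of an entry of $P_S$. By~\eqref{eq:ks} and Cramer's rule, $f$ is a quotient of polynomials of degree at most $2kn^2$ in $t$ and $\lambda_i,\bar\lambda_i$ ($i\in S$), with a denominator that does not vanish on the segment.

Treat $\bar\lambda_i$ as an independent variable, subject to the conjugate characteristic equation. A solution of $f(t)=y$ then gives a solution of $2k+1$ polynomial equations in $\C^{2k+1}$. Because the eigenvalues are simple, the $2k$ characteristic equations locally define a holomorphic curve parametrized by $t$. The solution is therefore isolated unless the analytic function $f$ is constant. By B\'ezout's theorem, a nonconstant $f$ takes each value at most $2kn^{2k+2}$ times. Summing over the $2n^2$ functions $f$, all bounded by one, proves the first claim.

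A unit eigenvector $x$ for $\lambda_i$ with $x^Hx'=0$ satisfies $x'=P_{\{i\}}'x$. For normal matrices, all columns of $Q_\sigma$ are of this kind.
\end{proof}

\subsection{Real eigenvalues}

The following proof adapts the averaging argument of~\cite{DMS05}.

\begin{theorem}\label{thm:realeig}
On a regular segment of real matrices with real eigenvalues, the mean of $\len(Q_\sigma)$ over all orders $\sigma$ is at most $3n^3$.
\end{theorem}

\begin{proof}
Choose $b\in\R^n$ such that $x_i(t)=\adj(\lambda_i(t)I-A(t))b$ is nonzero at $t=0$ for all $i$. For $w\in\bigwedge^k\R^n$ and $|S|=k$, set $f_S=\langle w,\bigwedge_{i\in S}x_i\rangle$. The product $\prod_Sf_S^2$ is a polynomial in $t,\lambda_1,\dots,\lambda_n$ of degree at most $2kn\binom nk$, symmetric in the eigenvalues. Their $j$th elementary symmetric function has degree at most $j$ in $t$, so the product is a polynomial in $t$ with the same degree bound. It is nonzero for almost every $w$. In that case, the analytic functions $f_S$ have on average at most $kn$ zeros in $[0,1]$.

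The unit Pl\"ucker vector of the subspace belonging to $S$ moves with speed $\|P_S'\|_F/\sqrt2$. By the spherical Crofton formula, the length of its path is $\pi$ times the expected number of times at which it is orthogonal to a uniformly random unit vector $w$. Each such time is a zero of $f_S$. Hence the mean of $\ell(S)$ over $|S|=k$ is at most $\sqrt2\pi kn$, and~\eqref{eq:sum} completes the proof.
\end{proof}

\subsection{Dependence on the eigenvalue gap}

We write $\disc(X)=\prod_{i<j}(\lambda_i-\lambda_j)^2$ for a matrix $X$ with eigenvalues $\lambda_i$. This is a homogeneous polynomial of degree $n(n-1)$ in the entries of $X$. The subdivision in the next proof is of the kind used for analytic parametrizations of algebraic curves~\cite{Yom08}.

\begin{lemma}\label{lem:disc}
Suppose that $\|A(t)\|_2\le2$ and $|\disc(A(t))|\ge\gamma^{n^2}$ on $[0,1]$, where $0<\gamma\le1/2$. Then $\len(Q_\sigma)=O(n^{10}\log^2(1/\gamma))$ for every $\sigma$.
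\end{lemma}

\begin{proof}
Set $\Delta(z)=\disc(A(z))$ and $h=n^2\log(1/\gamma)$. For complex $z$ within distance one of $[0,1]$, we have $\|A(z)\|_2\le6$, and hence $|\Delta(z)|\le12^{n^2}$. Let $\rho(t)$ be the minimum of $1$ and the distance from $t$ to the zeros of $\Delta$. By Jensen's inequality, $\rho(t)\ge(\gamma/12)^{n^2}\ge e^{-O(h)}$. As $\Delta$ has fewer than $n^2$ zeros, it follows that $\int_0^1\mathrm dt/\rho(t)=O(n^2h)$.

Subdivide $[0,1]$ by stepping from $\tau$ to $\min\{1,\tau+\rho(\tau)/8\}$. Since $\rho$ is $1$-Lipschitz, every step but the last contributes at least $1/9$ to the integral. There are thus $O(n^2h)$ steps.

Consider one step and one set $S$. On the disc $|z-\tau|\le\rho(\tau)/2$, the eigenvalues are holomorphic and $|\Delta(z)|\ge2^{-n^2}|\Delta(\tau)|$. All eigenvalue differences are at most $12$, so $\prod_{j\ne i}|\lambda_i-\lambda_j|\ge e^{-O(h)}$ for each $i$. Therefore
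\[
 \Pi(z)=\sum_{i\in S}\prod_{j\ne i}\frac{A(z)-\lambda_j(z)I}{\lambda_i(z)-\lambda_j(z)}
\]
has norm at most $e^{O(h)}$ on this disc. By Cauchy's estimates, $\|\Pi'\|_2\le e^{O(h)}$ on the step. Moreover, the Taylor polynomial $\tilde\Pi$ of degree $d$ at $\tau$ and its derivative approximate $\Pi$ and $\Pi'$ there with error at most $e^{O(h)}2^{-d}$.

Set $\tilde P=\tilde\Pi(\tilde\Pi+\tilde\Pi^H-I)^{-1}$. By the bound on the inverse in~\eqref{eq:ks}, some $d=O(h)$ ensures $\|\tilde P-P_S\|_F\le1$ and $\|\tilde P'-P_S'\|_F\le1$ on the step. The real and imaginary parts of the entries of $\tilde P$ are rational functions of degree at most $nd$, bounded by $2$. Each has total variation at most $4nd$. The step thus contributes at most $8n^3d+1=O(n^3h)$ to $\ell(S)$. Altogether, $\ell(S)=O(n^5h^2)$, and~\eqref{eq:sum} gives the claim.
\end{proof}

\begin{theorem}\label{thm:gap}
Let $A(t)=A_0+tA_1$ satisfy $\|A(t)\|_2\le1$ on $[0,1]$, and let $0<\gamma,\varepsilon\le1/2$.
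\begin{enumerate}
\item If any two eigenvalues of $A(t)$ differ by at least $\gamma$ for all $t\in[0,1]$, then $\len(Q_\sigma)=O(n^{10}\log^2(1/\gamma))$ for every order $\sigma$.
\item Without any assumption on the eigenvalues, there is a smooth unitary $Q(t)$ with
\[
 \max_{0\le t\le1}\|\stril(Q(t)^HA(t)Q(t))\|_F\le\varepsilon,\qquad \len(Q)=O\big(n^{10}\log^2(n/\varepsilon)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is contained in Lemma~\ref{lem:disc}. For the second part, set $\varepsilon_1=\varepsilon/(3\sqrt n)$. The polynomial $z\mapsto\disc(A_0+z\Omega)$ has leading coefficient $\disc(\Omega)$, of modulus $n^n$. By Cauchy's estimate, there is $z$ with $|z|=\varepsilon_1$ and $|\disc(A_0+z\Omega)|\ge\varepsilon_1^{n^2}$.

Let $\tau_\nu$ be the zeros of $\Delta(\tau)=\disc(A(\tau)+z\Omega)$. As there are fewer than $n^2$ of them, some $y\in[0,\varepsilon_1]$ has distance at least $\varepsilon_1/(2n^2)$ from all their imaginary parts. For $\tau=t+\iu y$ with $t\in[0,1]$, we obtain $|\tau_\nu|\le|\tau-\tau_\nu|+2\le5n^2|\tau-\tau_\nu|/\varepsilon_1$. Hence
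\[
 |\Delta(\tau)|=|\Delta(0)|\prod_\nu\frac{|\tau-\tau_\nu|}{|\tau_\nu|}\ge\Big(\frac{\varepsilon_1^2}{5n^2}\Big)^{n^2}.
\]
The constant matrix $E=z\Omega+\iu yA_1$ satisfies $\|E\|_F\le3\sqrt n\,\varepsilon_1=\varepsilon$. Lemma~\ref{lem:disc} applies to $A(t)+E$, and any of the Schur factors $Q_\sigma$ of this segment has the required properties.
\end{proof}

On the segment of Theorem~\ref{thm:main}, the smallest gap is consequently at most $\exp(-n^{c'\log n})$ for some $c'>0$. Conversely, Theorem~\ref{thm:main} shows that the dependence on $\gamma$ cannot be traded for a higher power of $n$.

\subsection{An obstacle to bounds in terms of $n$ alone}

For general segments, Theorem~\ref{thm:small} gives only $\len(Q_\sigma)\le n^{O(n)}$. We do not close the gap to Theorem~\ref{thm:main}. The next result shows that a bound $2^{n^{o(1)}}$ valid for all orders would prove Valiant's conjecture on permanents and determinants. The argument follows Koiran's idea~\cite{Koi11} of deriving algebraic lower bounds from bounds on real oscillation.

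\begin{theorem}\label{thm:barrier}
Suppose that the $m\times m$ permanent is the determinant of a matrix of size $m^{O(1)}$ with affine linear entries over $\C$. Then, for every $m$, there is a regular segment of matrices of size $m^{O(1)}$ on which some set $S$ makes $2^m-1$ turns.
\end{theorem}

\begin{proof}
For $b\in\{0,1\}$, the polynomials
\[
 f_b=\sum_{y\in\{0,1\}^m,\ y_0=b}\ \prod_{i=0}^{m-1}X_{i,y_i}\prod_{i,l=0}^{m-1}Y_{il}^{y_iy_l}
\]
belong to Valiant's class VNP, and are thus projections of permanents of polynomial size~\cite{Val79}. Determinants have algebraic branching programs of polynomial size~\cite{MV97}. Under our assumption, there is therefore an acyclic graph with one source, two sinks $0,1$, and $m^{O(1)}$ arcs, labeled by constants or variables, such that $f_b$ is the sum of the products of the labels along all paths from the source to sink $b$.

Use~\eqref{eq:crt} with $r=m+1$, and substitute $X_{i,y}=t^{r+2^{i+1}y/\hat p}$ and $Y_{il}=\beta^{-2^{i+l}}$. At $t_j=\beta^{j\hat p}$, $0\le j<2^m$, we get
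\[
 f_b=t_j^{mr}\sum_{0\le\nu<2^m,\ \nu\equiv b\ (\mathrm{mod}\ 2)}\beta^{j^2-(\nu-j)^2},
\]
so $f_{j\bmod2}$ dominates the other value as $\beta\to\infty$. Subdivide the arcs and define $U,V$ as in Lemma~\ref{lem:assign}. Every label $a_{uv}$ is then constant or equal to $t^{1/p_u}$.

Form $C(t)$ as in Lemma~\ref{lem:half}, but with one block for each $u\in U$, and let $S$ select from each block the eigenvector with $s=t^{1/p_u}>0$. Some constant matrix $W$, padded with zero rows, maps these eigenvectors to $e_u-\sum_va_{uv}e_v\in\C^V$. Here $e_v$ is the $v$th unit vector, and $e_u=0$ for the source. A linear form that vanishes on these $|V|-1$ vectors is determined by its coefficients $\psi_0,\psi_1$ at the sinks, which are subject only to $f_0\psi_0+f_1\psi_1=0$. The vectors hence span a hyperplane of $\C^V$.

Choose $\beta$ large, and then multiply all rows of $W$ except those of the sinks by a large factor. As $j$ increases, the normal direction of the hyperplane now alternates between small neighborhoods of the directions $e_1$ and $e_0$. Perturbing $W$ to an invertible matrix, as in Lemma~\ref{lem:half}, completes the proof.
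\end{proof}

\section{Conclusions}

Along a line segment of matrices with distinct eigenvalues, every continuous choice of Schur vectors can be forced to travel a superpolynomial distance, although each eigenvector travels only a polynomial one. The cause is that orthogonalization combines branch points of coprime orders. The effect requires superexponentially small gaps, and it disappears when a residual $\varepsilon$ with $\log(1/\varepsilon)$ polynomial in $n$ is accepted. This is a reason to design continuation methods around a backward error rather than around the exact Schur factor.

Several questions remain open. The worst-case length lies between $n^{c\log n}$ and $n^{O(n)}$, and we do not know whether it is exponential in a power of $n$. We also do not know whether polynomially many reorderings along the way always suffice for polynomial length. Finally, Theorem~\ref{thm:gap} bounds a length and not a running time. It would be of interest to reduce its exponents and to match it with an algorithm that uses the refinement of~\cite{BKS22} as its corrector.

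\end{document}
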